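# ON THE POINTWISE LYAPUNOV EXPONENT, CAUSAL STATIONARITY AND LIMIT THEOREMS FOR FUNCTIONAL AUTOREGRESSIONS WITH RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $X_n=\rho_nX_{n-1}+\varepsilon_n$ in a separable Banach space, where the $\rho_n$ are i.i.d. bounded operators that need not be compact. If $\mathbf E\log^+\|\rho_0\|<\infty$, we prove that a causal stationary solution exists for every bounded white noise if and only if a *pointwise* Lyapunov exponent is negative. The top Lyapunov exponent can be positive at the same time. For $1<p\le2$ we give necessary and sufficient conditions for every centered $L^p$ white noise to produce a causal $L^p$ solution obeying the Baum–Katz law ($p<2$) or the functional central limit theorem ($p=2$). Without geometric assumptions, we characterize the coefficients for which the stationary law inherits the central limit theorem from every symmetric white noise that satisfies it. In $C[0,1]$ the central limit theorem can fail for two strictly contracting regimes and one-dimensional Gaussian noise.

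## 1. Introduction

Curves recorded in successive periods are usually modeled as a time series in a function space. The basic model is the functional autoregression, whose theory is due to Bosq [2]. If its operator varies randomly in time, one obtains the functional version of the random coefficient model of Nicholls and Quinn [19],
$$X_n=\rho_nX_{n-1}+\varepsilon_n,\qquad n\in\mathbb Z. \tag{1}$$
Guillas [13] treated two regimes, and Boukhiar and Mourid [4] treated i.i.d. coefficients in a Hilbert space. Sharipov [21] passed to Banach spaces under the condition $\mathbf E\|\rho_0\|^p<1$. He obtained existence, complete convergence in $r$-smooth spaces with $r>p$, and the central limit theorem (CLT) in $2$-smooth spaces. He also discussed which condition for stationarity is best possible.

In finite dimension that question is settled for causal solutions. Under logarithmic moment conditions, negativity of the top Lyapunov exponent
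$$\lambda=\lim n^{-1}\mathbf E\log\|\rho_n\cdots\rho_1\|$$
is sufficient, and for irreducible models it is necessary. See Brandt [5] and Bougerol and Picard [3], and also [1]. In function spaces the condition $\lambda<0$ remains sufficient, and it is used in this way for functional GARCH models [6]. Spangenberg [22] obtained necessary and sufficient conditions for deterministic operators under spectral assumptions. For general random operators we know of no earlier criterion. The multiplicative ergodic theorem does not provide one, because it requires quasi-compactness [12].

Our main purpose is to give such a criterion. It turns out that $\lambda$ is the wrong quantity. The direction that a product expands most depends on that product, whereas an innovation is drawn before the operators that act on it. The supremum over directions should therefore be taken outside the expectation. This defines an exponent $\gamma\le\lambda$. Assuming only $\mathbf E\log^+\|\rho_0\|<\infty$, we show that $\gamma<0$ is equivalent to causal stationarity for every bounded white noise.

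We then treat the limit theorems in the same way. In Sharipov's complete convergence theorem and CLT we replace both the contraction condition and the smoothness condition. The new conditions are necessary and sufficient for the conclusions to hold, with a solution in $L^p$, for all centered $L^p$ white noises. We also consider spaces without type, such as $C[0,1]$. There a stable deterministic autoregression inherits the CLT from its noise [2], but a random one need not.

The necessity of $\gamma<0$ is the main step. We use the directions visited by the homogeneous equation as the law of a noise. A stopping rule, as in the conditional Borel–Cantelli lemma, then shows that the norm fails to decrease between only linearly many pairs of times. A counting argument in the spirit of Kesten [17] turns this into exponential decay. The principle that summability of all orbits forces exponential stability goes back to Datko [7] and Pazy [20]. See [24] for discrete time, [15] for moments, and [14] for a deterministic semigroup with additive noise.

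Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs and an example.

## 2. Notations and definitions

Let $\mathbf B$ be a real separable Banach space. Throughout, $(\rho_n,n\in\mathbb Z)$ are i.i.d. bounded operators on $\mathbf B$ such that $\rho_nx$ is measurable for every $x$. Put
$$A_{n,0}=I,\qquad A_{n,j}=\rho_n\cdots\rho_{n-j+1},\qquad L_n=A_{n,n}=\rho_n\cdots\rho_1,$$
and $S_n=X_1+\dots+X_n$. The letters $r,r_k$ denote independent random signs.

**Definition 2.1.** A *noise* is a $\mathbf B$-valued sequence $(\varepsilon_n)$ such that the pairs $(\rho_n,\varepsilon_n)$ are i.i.d. It is a *white noise* if it is also independent of $(\rho_n)$. Moment conditions are always stated separately.

**Definition 2.2.** A *causal stationary solution* is a strictly stationary sequence satisfying (1), possibly on an enlarged probability space, such that $X_n$ is independent of $((\rho_k,\varepsilon_k),k>n)$ for each $n$.

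The natural candidate is
$$X_n=\sum_{j\ge0}A_{n,j}\varepsilon_{n-j}. \tag{2}$$

**Definition 2.3.** If $\mathbf E\log^+\|\rho_0\|<\infty$, the *pointwise Lyapunov exponent* is
$$\gamma=\inf_{n\ge1,\ \delta>0}\ \frac1n\sup_{\|x\|\le1}\mathbf E\log\max(\delta,\|L_nx\|).$$

For $p\ge1$ we also put
$$\Lambda_n(p)=\sup_{\|x\|\le1}\mathbf E\|L_nx\|^p .$$
By independence, this sequence is submultiplicative.

The space $\mathbf B$ has *type* $p$ if $\mathbf E\|\sum r_kx_k\|\le C(\sum\|x_k\|^p)^{1/p}$ for all finite families. It has *cotype* $q$ if $(\sum\|x_k\|^q)^{1/q}\le C\,\mathbf E\|\sum r_kx_k\|$ for all finite families.

Let $Y^{(i)}$ be independent copies of a random variable $Y$. We write $Y\in\mathrm{CLT}(\mathbf B)$ if $n^{-1/2}\sum_{i\le n}Y^{(i)}$ converges in law, and we put
$$c(Y)=\sup_n n^{-1/2}\,\mathbf E\Big\|\sum_{i\le n}Y^{(i)}\Big\|.$$
Conditional expectation does not increase $c$. We use two known facts from [18, Section 10.1 and Proposition 6.8].

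**(F1)** On a given probability space, $\mathrm{CLT}(\mathbf B)$ is a Banach space of centered variables with norm $c$. Each element $Y$ is a limit in this norm of centered, finitely valued functions of $Y$. A centered $Y$ belongs to $\mathrm{CLT}(\mathbf B)$ if and only if $rY$ does, and $\frac12c(Y)\le c(rY)\le2c(Y)$.

**(F2)** (Hoffmann-Jørgensen.) If the $Y_i$ are independent and symmetric and $\mathbf P(\|\sum Y_i\|>u)\le1/24$, then $\mathbf E\|\sum Y_i\|\le6\,\mathbf E\max\|Y_i\|+6u$.

We say that $(X_n)$ satisfies the *functional CLT* if the polygonal interpolation of $k/n\mapsto S_k/\sqrt n$ converges in law in $C([0,1];\mathbf B)$ to a Brownian motion whose covariance at time $1$ is that of
$$R=\sum_{j\ge0}L_j\varepsilon_0. \tag{3}$$

## 3. Main results

We start with existence and uniqueness.

**Theorem 3.1.** *Assume $\mathbf E\log^+\|\rho_0\|<\infty$. The following are equivalent.*

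(a) *$\gamma<0$.*

(b) *For some $a>0$, $\sup_{\|x\|\le1}\mathbf P(\|L_nx\|>e^{-an})\to0$.*

(c) *For every noise with $\mathbf E\log^+\|\varepsilon_0\|<\infty$, the series (2) converges absolutely a.s. and is the unique causal stationary solution.*

(d) *For every bounded symmetric white noise there is a causal stationary solution.*

*Moreover, if $\gamma\ge0$, there is a symmetric law on the unit ball with the following property. Let $(\varepsilon_n)$ be any noise, and let $(\eta_n)$ be i.i.d. with this law and independent of $((\rho_n,\varepsilon_n))$. Then for every $t\ne0$ the noise $\varepsilon_n+t\eta_n$ admits no causal stationary solution.*

**Remark 3.2.** 1) Clearly $\gamma\le\lambda$. Applying the theorem to $e^{-a}\rho_n$ gives
$$\gamma=\inf\Big\{a\in\mathbb R:\ \sup_{\|x\|\le1}\mathbf P(\|L_nx\|>e^{an})\to0\Big\}.$$
For compact operators $\gamma=\lambda$. Indeed, if $\lambda>-\infty$, then by [12, Theorem 2.8] the vectors that do not grow at rate $\lambda$ lie a.s. in a proper closed subspace. So some member of a countable dense set grows at rate $\lambda$ with positive probability. In contrast, Example 4.6 has $\gamma<0<\lambda$.

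2) Unlike in [3], a single nondegenerate noise cannot replace (d). Let $\rho_n$ be twice the backward shift on $\ell^2$, and let $\varepsilon_0=\sum4^{-k}g_ke_k$ with independent standard normal $g_k$. This noise has full support and (2) converges, although $\gamma=\log2$. By the last assertion of the theorem, an arbitrarily small perturbation of the noise destroys this stationarity.

Under a slightly stronger moment condition, simpler tests suffice.

**Theorem 3.3.** *Assume $\mathbf E(\log^+\|\rho_0\|)^s<\infty$ for some $s>1$. Each of the following is equivalent to $\gamma<0$.*

(a) *$\sup_{\|x\|\le1}\mathbf P(\|L_nx\|>1/2)\to0$.*

(b) *There is $q\in[1,\infty)$ such that, for each $x\in\mathbf B$, $\sum_j\|A_{0,j}x\|^q<\infty$ a.s.*

*If $\mathbf B$ has finite cotype, so is the following.*

(c) *For each $x\in\mathbf B$, the white noise $g_nx$ with standard normal $g_n$ admits a causal stationary solution.*

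For $s=1$, condition (a) is insufficient even on the real line, since a centered random walk can tend to $-\infty$ in probability [11].

For moments, the relevant condition is

**(M$_p$):** $\Lambda_1(p)<\infty$, and $\Lambda_n(p)<1$ for some $n$.

The next statement is of the classical Datko type (compare [15, 24]). We need it for the limit theorems.

**Theorem 3.4.** *Let $1\le p<\infty$. Every symmetric white noise in $L^p$ admits a causal stationary solution in $L^p$ if and only if (M$_p$) holds. In that case, for every noise in $L^p$, the series (2) converges absolutely in $L^p$ and is the unique causal stationary solution.*

**Theorem 3.5.** *Let $1<p\le2$. The following are equivalent.*

(a) *$\mathbf B$ has type $p$ and (M$_p$) holds.*

(b) *Every centered white noise in $L^p$ admits a causal stationary solution in $L^p$ for which $n^{-1/p}\|S_n\|$ is bounded in probability.*

(c) *Every centered white noise in $L^p$ admits a causal stationary solution in $L^p$ which, if $p=2$, satisfies the functional CLT and, if $p<2$, satisfies*
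$$\sum_{n\ge1}n^{\alpha p-2}\,\mathbf P\Big(\max_{k\le n}\|S_k\|>tn^\alpha\Big)<\infty\qquad\text{for all }\alpha\ge1/p,\ t>0. \tag{4}$$

**Remark 3.6.** Since $r$-smooth spaces have type $r$ and $\Lambda_1(p)\le\mathbf E\|\rho_0\|^p$, this contains Theorems 3.8 and 3.11 of [21]. It also covers the nonreflexive spaces of type $2$ of James [16], which are not $r$-smooth for any $r>1$. For $\rho_n=0$ it reduces to the classical characterizations of type by Hoffmann-Jørgensen and Pisier and by de Acosta (see [18, Chapters 9 and 10]).

We now drop all assumptions on $\mathbf B$ and require instead that the noise satisfy the CLT. Put
$$\kappa_n=\sup c(L_nY),\qquad\kappa=\inf_n\kappa_n^{1/n},$$
where the supremum runs over symmetric $Y\in\mathrm{CLT}(\mathbf B)$ independent of $(\rho_n)$ with $c(Y)\le1$. Consider the condition

**(P):** $\rho_0Y\in\mathrm{CLT}(\mathbf B)$ for every symmetric $Y\in\mathrm{CLT}(\mathbf B)$ independent of $\rho_0$.

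**Theorem 3.7.** *Let $\mathbf B$ be any separable Banach space.*

(i) *Every symmetric white noise with $\varepsilon_0\in\mathrm{CLT}(\mathbf B)$ admits a causal stationary solution with $X_0\in\mathrm{CLT}(\mathbf B)$ if and only if (P) holds and $\kappa<1$.*

(ii) *In that case the causal stationary solution exists, is unique and satisfies the functional CLT for every white noise with $\varepsilon_0\in\mathrm{CLT}(\mathbf B)$.*

(iii) *Suppose that (M$_1$) holds and that $\|S_n\|/\sqrt n$ is bounded in probability for every symmetric white noise with $\varepsilon_0\in\mathrm{CLT}(\mathbf B)$. Then $\sup_n\kappa_n<\infty$, and hence $\kappa\le1$.*

**Remark 3.8.** Under (M$_1$) and (P), the sample mean thus obeys the CLT for all such noises when $\kappa<1$, and fails to obey it for some when $\kappa>1$. At $\kappa=1$, part (i) settles the question for the marginal law. We do not settle it in general for the sample mean.

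For finitely many regimes the threshold can be made explicit.

**Theorem 3.9.** *Let $m\ge2$, let $p_1,\dots,p_m>0$ have sum $1$, and let $a_1,\dots,a_m>0$.*

(i) *Suppose $\rho_0=T_i$ with probability $p_i$, where $\|T_i\|=a_i$. In any separable Banach space, (P) holds and $\kappa\le\sum\sqrt{p_i}\,a_i$. So Theorem 3.7(ii) applies if $\sum\sqrt{p_i}\,a_i<1$.*

(ii) *Suppose $\sum p_ia_i<1\le\sum\sqrt{p_i}\,a_i$. Then there are operators $T_i$ on $C[0,1]$ with $\|T_i\|=a_i$, and a function $x\in C[0,1]$, such that for the Gaussian white noise $g_nx$ the causal stationary solution exists but $\|S_n\|/\sqrt n$ is not bounded in probability.*

For two equally likely regimes of norm $a$, the threshold is $a=2^{-1/2}$. In a space of type $2$, every $a<1$ suffices for square integrable centered white noise.

## 4. Proofs

**Lemma 4.1.** *Let $(\varepsilon_n)$ be a noise, and let $(\eta_n)$ be i.i.d., symmetric and independent of $((\rho_n,\varepsilon_n))$. Suppose that the noise $\varepsilon_n+\eta_n$ admits a causal stationary solution with marginal law $\pi$. Then each*
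$$Z_n=\sum_{j=0}^nA_{0,j}\eta_{-j}$$
*is half the difference of two variables with law $\pi$, and $Z_n$ converges a.s.*

*Proof.* By causality, $\pi$ is invariant for the Markov chain defined by the equation. Take $\xi$ with law $\pi$, independent of everything else, and put
$$W_n=\sum_{j=0}^nA_{0,j}\varepsilon_{-j}+A_{0,n+1}\xi.$$
Then $W_n+Z_n$ has law $\pi$. By symmetry, so does $W_n-Z_n$. This proves the first claim.

Let $K$ be compact, convex and symmetric with $\pi(K)>1-\delta$. Then $\mathbf P(Z_n\notin K)\le2\delta$ for all $n$, and Lévy's reflection argument gives $\mathbf P(Z_n\notin K\text{ for some }n)\le4\delta$. Hence $\{Z_n\}$ is a.s. relatively compact.

Let $f\in\mathbf B^*$. Conditionally on $(\rho_n)$, the $f(Z_n)$ are a.s. bounded partial sums of independent symmetric real variables, so they converge a.s. Applying this to a countable separating family of functionals shows that $(Z_n)$ has a single limit point. ∎

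Write $\ell_k=\log^+\|\rho_k\|$. In the next two lemmas we assume $\mathbf E\ell_0<\infty$.

**Lemma 4.2.** *If $\gamma<0$, there is $a>0$ with the following property. If $\|y_j\|\le1$ and $y_j$ is independent of $(\rho_{-j+1},\dots,\rho_0)$ for each $j$, then*
$$\limsup_{j\to\infty}\frac1j\log\|A_{0,j}y_j\|\le-a\quad\text{a.s.}$$

*Proof.* Choose $N$, $\delta\in(0,1)$ and $b>0$ such that $\mathbf E\log\max(\delta,\|L_Nx\|)\le-3b$ whenever $\|x\|\le1$. In particular $\log\delta\le-3b$. For $i\ge1$ let $B_i=A_{-(i-1)N,N}$, and let $u_i$ be the sum of the $\ell_k$ over the $N$ factors of $B_i$. Choose $T>0$ with $\mathbf E(u_1-T)^+\le b$.

Let $kN\le j<(k+1)N$. Then $A_{0,j}y_j=B_1\cdots B_kz_k$, where $\|z_k\|\le e^{u_{k+1}}$ and $z_k$ is independent of $(B_1,\dots,B_k)$. For $i=k,\dots,1$ put $z_{i-1}=B_iz_i$ and
$$\zeta_{j,i}=\min\big\{T,\ \log\max(\delta,\|z_{i-1}\|/\|z_i\|)\big\},$$
with $\zeta_{j,i}=\log\delta$ if $z_i=0$. Then
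$$\log\|A_{0,j}y_j\|\le u_{k+1}+\sum_{i\le k}(u_i-T)^++\sum_{i\le k}\zeta_{j,i}.$$

Taken in the order $i=k,\dots,1$, the $\zeta_{j,i}$ lie in $[\log\delta,T]$ and have conditional means at most $-3b$. By the Azuma–Hoeffding inequality, $\mathbf P(\sum_i\zeta_{j,i}>-2bk)$ decays exponentially in $k$. So a.s. this event occurs for only finitely many $j$. By the strong law, the other two terms are together at most $bk+o(k)$. We may take $a=b/N$. ∎

For a probability measure $\nu$ on the closed unit ball, put
$$h_\nu(A)=\nu\{y:\|Ay\|>e^{-1}\},\qquad V_t(\nu)=\sum_{j\ge0}h_\nu(A_{t,j}).$$

**Lemma 4.3.** *If $V_0(\nu)<\infty$ a.s. for every such $\nu$, then $\gamma<0$.*

*Proof.* **Step 1: uniformity in $\nu$.** For each $\delta>0$ there is $K$ such that
$$\mathbf P(V_0(\nu)>K)\le\delta\quad\text{for all }\nu. \tag{5}$$
Otherwise choose $\nu_k$ with $\mathbf P(V_0(\nu_k)>4^k)>\delta$, and let $\nu=\sum_{k\ge1}2^{-k}\nu_k$. Then $\mathbf P(V_0(\nu)>2^k)>\delta$ for every $k$, contrary to the hypothesis.

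**Step 2: few pairs of times without decrease.** Fix $\delta$ and $K$ as in (5), an integer $n$, and $x$ with $\|x\|\le1$. Put $Y_s=\log\|L_sx\|$ and $x_s=L_sx/\|L_sx\|$, with $x_s=0$ if $L_sx=0$. Let $\nu$ be the average of the laws of $x_0,\dots,x_n$.

Call a time $t$ *good* if $V_t(\nu)\le K$. Let $H$ be the number of pairs $0\le s\le t\le n$ such that $t$ is good and $\|A_{t,t-s}x_s\|>e^{-1}$.

Write $V_t^j=\sum_{i\le j}h_\nu(A_{t,i})$. The pair $(A_{s+j,j},V^j_{s+j})$ depends only on $\rho_{s+1},\dots,\rho_{s+j}$. It is therefore independent of $x_s$, and its law does not depend on $s$. Hence
$$\begin{aligned}\mathbf EH&\le\sum_{j\ge0}\sum_{s=0}^n\mathbf P\big(\|A_{s+j,j}x_s\|>e^{-1},\ V^j_{s+j}\le K\big)\\&=(n+1)\,\mathbf E\sum_{j\ge0}h_\nu(A_{0,j})\mathbf 1\{V_0^j\le K\}\le2Kn.\end{aligned} \tag{6}$$

**Step 3: counting.** Put
$$b=\mathbf E\ell_0+1,\qquad a=\frac{\delta}{128K},\qquad\theta=\min\Big(\frac1{10},\frac a{4b}\Big),\qquad m=\lceil\theta n\rceil.$$
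Split $\{0,\dots,n\}$ into the first $m$ times, the last $m$ times, and the middle times. Let $G$ be the event on which all of the following hold:

- $H\le2Kn/\delta$;
- at least half of the last times, and at least half of the middle times, are good;
- $\ell_1+\dots+\ell_m\le bm$ and $\ell_{n-m+1}+\dots+\ell_n\le bm$.

By (5), (6), Markov's inequality and the law of large numbers, $\mathbf P(G^c)\le6\delta$ for large $n$. Here and below, "large" does not depend on $x$.

We claim that $Y_n\le-an$ on $G$ for large $n$. We may assume $Y_n>-\infty$. Then all $Y_s$ are finite, and a pair $s\le t$ with $t$ good is counted by $H$ exactly when $Y_t>Y_s-1$. Also $Y_s\le bm$ at the first times, and $Y_t\ge Y_n-bm$ at the last times.

A good middle time $t$ with $Y_t\ge bm$ forms $m$ counted pairs with the first times. A middle time $s$ with $Y_s\le Y_n-bm$ forms at least $m/2$ counted pairs with the last times. So there are at most $3H/m\le6K/(\delta\theta)$ times of these two kinds. For large $n$, at least $n/4$ good times therefore have their values of $Y$ in the interval $(Y_n-bm,\,bm)$.

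This interval has length $D=2bm-Y_n$. Cover it by at most $D+1$ disjoint half-open unit intervals. Any good times $s\le t$ with values in the same unit interval form a counted pair. By the Cauchy–Schwarz inequality,
$$\frac{2Kn}{\delta}\ge H\ge\frac{(n/4)^2}{2(D+1)}.$$
Thus $D+1\ge2an$, and so $Y_n\le2bm+1-2an\le-an$ for large $n$. This proves the claim. We have shown that for every $\delta>0$ there is $a(\delta)>0$ with
$$\limsup_{n\to\infty}\ \sup_{\|x\|\le1}\mathbf P\big(Y_n>-a(\delta)n\big)\le6\delta. \tag{7}$$

**Step 4: conclusion.** By (7), $\sup_x\mathbf P(Y_n>0)\to0$. Since $Y_n^+/n$ is bounded by the uniformly integrable sequence $(\ell_1+\dots+\ell_n)/n$, it follows that $\sup_x\mathbf EY_n^+=o(n)$. With $a=a(1/24)$, (7) now gives
$$\sup_{\|x\|\le1}\mathbf E\max(Y_n,-an)\le o(n)-an/2<0$$
for large $n$. Hence $\gamma<0$. ∎

**Proof of Theorem 3.1.** Assume (a). Apply Lemma 4.2 to deterministic vectors $y_j$ that nearly maximize $\mathbf P(\|A_{0,j}y\|>e^{-aj/2})$. This gives (b) with $a/2$ in place of $a$. Conversely, (b) implies (a) by Step 4 above.

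Assume (a) again, and take $y_j=\varepsilon_{-j}/\max(1,\|\varepsilon_{-j}\|)$ in Lemma 4.2. Since $j^{-1}\log^+\|\varepsilon_{-j}\|\to0$ a.s., the series (2) converges absolutely. It is clearly a causal stationary solution. Any causal stationary solution $X'$ satisfies
$$X_0'=\sum_{i<j}A_{0,i}\varepsilon_{-i}+A_{0,j}X'_{-j}.$$
Apply Lemma 4.2 to $y_j=X'_{-j}/\max(1,\|X'_{-j}\|)$. As the $X'_{-j}$ are identically distributed, the last term tends to $0$ in probability. The same argument applies at every time, which proves (c). Trivially (c) implies (d).

Now let $\gamma\ge0$. By Lemma 4.3 there is $\nu$ with $\mathbf P(V_0(\nu)=\infty)>0$. Symmetrizing $\nu$ does not change $h_\nu$, so we take it symmetric. Let the $\eta_n$ have law $\nu$. By the second Borel–Cantelli lemma, applied conditionally on $(\rho_n)$, with positive probability $\|A_{0,j}\eta_{-j}\|>e^{-1}$ infinitely often. By Lemma 4.1, no noise $\varepsilon_n+t\eta_n$ with $t\neq0$ admits a causal stationary solution. This is the last assertion. Taking $\varepsilon_n=0$ shows that (d) fails. ∎

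**Proof of Theorem 3.3.** By Theorem 3.1, $\gamma<0$ implies (a), (b) and (c). Under (c), Lemma 4.1 shows that $\sum g_{-j}A_{0,j}x$ converges a.s. Conditionally on $(\rho_n)$ this is a Gaussian series, so cotype $q$ gives (b).

(b)⇒(a). By the closed graph theorem, $x\mapsto(A_{0,j}x)_j$ is continuous from $\mathbf B$ to $L^0(\ell^q(\mathbf B))$. So for each $\delta>0$ there is $K$ with
$$\mathbf P\Big(\sum_j\|A_{0,j}x\|^q>K^q\Big)\le\delta,\qquad\|x\|\le1.$$
Since $L_jx$ and $A_{0,j}x$ have the same law, we get $\mathbf P(\|L_jx\|>K)\le\delta$ for all $j$, and
$$\frac1n\sum_{j=1}^n\mathbf P\Big(\|L_jx\|>\frac1{2K}\Big)\le\delta+\frac{(2K^2)^q}n.$$
For large $n$, uniformly in $x$, one of these probabilities is at most $2\delta$. Conditioning at that time $j$ gives $\mathbf P(\|L_nx\|>1/2)\le3\delta$.

(a)⇒$\gamma<0$. Write $Y_n=\log\|L_nx\|$. Taking suprema over $\|x\|\le1$, put
$$\delta_n=\sup\mathbf P(Y_n>-\log2),\qquad m_n=\sup\mathbf E(Y_n^+)^s.$$
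Split $Y_{2n}$ into $Y_n$ and the next increment, which we set equal to $-\infty$ if $L_nx=0$. Given its past, each of the two is positive with probability at most $\delta_n$. Treating separately the event that both are positive, we find
$$m_{2n}\le(2+2^{s+1}\delta_n)\,m_n.$$
Fix $1/s<\alpha<\beta<1$. Since $\delta_n\to0$, we have $m_n^{1/s}=O(n^\alpha)$ along powers of $2$.

Choose a power $M$ of $2$ with $M/3\ge M^\beta$ and $\mathbf P(\mathrm{Bin}(M,\frac12)\ge M/3)\ge\frac34$. Choose a power $n_0$ of $2$ with $M\delta_n\le\frac14$ for all $n\ge n_0$. Call $(n,u)$ *admissible* if $\mathbf P(Y_n\le-u)\ge\frac12$ for all $\|x\|\le1$.

Suppose $(n,u)$ is admissible and $n\ge n_0$, and consider $M$ consecutive increments of length $n$. With probability at least $\frac34$ none of them is positive. With probability at least $\frac34$, at least $M/3$ of them are at most $-u$. Hence $(Mn,M^\beta u)$ is admissible.

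Starting from $(n_0,\log2)$, we obtain admissible pairs $(n,u)$ with $n\to\infty$ through powers of $2$ and $u=(n/n_0)^\beta\log2$. For these pairs,
$$\sup_x\mathbf E\max(Y_n,-u)\le m_n^{1/s}-u/2,$$
which is eventually negative. ∎

The next lemma gives the necessity in both Theorem 3.4 and Theorem 3.7(i). Let $(\mathcal X,N)$ denote either $(L^p,\|\cdot\|_p)$ or $(\mathrm{CLT}(\mathbf B),c)$. In the second case set $p=2$.

**Lemma 4.4.** *Suppose every symmetric white noise with $\varepsilon_0\in\mathcal X$ admits a causal stationary solution with $X_0\in\mathcal X$. Then there is a constant $C'$ such that, for all such noises, $\rho_1\varepsilon_0\in\mathcal X$ and*
$$N(L_n\varepsilon_0)\le C'(n+1)^{-1/p}N(\varepsilon_0).$$

*Proof.* We use two elementary properties of $N$.

First, consider a sum whose terms carry independent random signs. Deleting a set of terms, chosen independently of the signs, preserves membership in $\mathcal X$ and does not increase $N$. Indeed, the result is the average of two variables with the original law.

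Second, if $Y\in\mathcal X$ is symmetric and $b$ is an independent Bernoulli variable with mean $\theta$, then
$$\tfrac13\theta^{1/p}N(Y)\le N(bY)\le\theta^{1/p}N(Y). \tag{8}$$
This is clear for $L^p$. For $c$, the upper bound follows from $\mathbf E\sqrt{\mathrm{Bin}(k,\theta)}\le\sqrt{k\theta}$. For the lower bound, given $m$, take $k=\lceil m/\theta\rceil\le2m/\theta$ summands. Then $\mathbf P(\mathrm{Bin}(k,\theta)\ge m)\ge\frac12$, and $\mathbf E\|\sum_{i\le l}Y^{(i)}\|$ is nondecreasing in $l$.

Now realize the symmetric white noises as $\varepsilon_n=r_nf(U_n)$, with $U_n$ i.i.d. uniform on $[0,1]$. The functions $f$ with $\varepsilon_0\in\mathcal X$ form a Banach space under the norm $N(\varepsilon_0)$. By Lemma 4.1, the sums $Z_n=\sum_{j\le n}A_{0,j}\varepsilon_{-j}$ belong to $\mathcal X$ and satisfy $N(Z_n)\le N(X_0)$. In particular $Z_1-Z_0\in\mathcal X$, which is the first claim.

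The seminorm $f\mapsto\sup_nN(Z_n)$ is finite, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem there is $C$ with
$$N(Z_n)\le C\,N(\varepsilon_0)\quad\text{for all }n\text{ and }f. \tag{9}$$

Apply (9) once more, to a white noise with the law of $Z_n$. This gives
$$N\Big(\sum_{j,k=0}^nA_{0,j}A^{(j)}_{0,k}\,\varepsilon_{j,k}\Big)\le C^2N(\varepsilon_0).$$
Here the $A^{(j)}$ are built from independent copies of $(\rho_n)$, and the $\varepsilon_{j,k}$ are independent copies of $\varepsilon_0$, independent of all the operators. Keep only the $n+1$ terms with $j+k=n$. Each has the law of $L_n\varepsilon_0$.

Use this inequality with $b\varepsilon_0$ in place of $\varepsilon_0$ and $\theta=1/(n+1)$. Delete the whole sum unless exactly one of its $n+1$ Bernoulli variables equals $1$. What remains has the law of $b'L_n\varepsilon_0$, where $b'$ is an independent Bernoulli variable with mean $(1-\theta)^n\ge e^{-1}$. By (8),
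$$\frac1{3e}N(L_n\varepsilon_0)\le N(b'L_n\varepsilon_0)\le C^2(n+1)^{-1/p}N(\varepsilon_0).\qquad∎$$

**Proof of Theorem 3.4.** For necessity, take $\varepsilon_0=rx$ in Lemma 4.4. Conversely, under (M$_p$) the numbers $\Lambda_j(p)$ decay geometrically, and
$$\mathbf E\|A_{0,j}\varepsilon_{-j}\|^p\le\Lambda_j(p)\,\mathbf E\|\varepsilon_0\|^p.$$
So (2) converges absolutely in $L^p$. For any causal stationary solution $X'$,
$$\mathbf P(\|A_{0,j}X'_{-j}\|>t)\le\mathbf P(\|X_0'\|>K)+(K/t)^p\Lambda_j(p).$$
Letting $j\to\infty$ and then $K\to\infty$ gives uniqueness as before. ∎

For a centered white noise put $Y_{i,j}=A_{i,j}\varepsilon_{i-j}$. Fix $j$. The $Y_{i,j}$ with $i$ in one residue class modulo $j+1$ are i.i.d. If $Y=\psi(Y_{0,j})$ is centered, symmetrization and Lévy's inequality, applied in each class, give
$$\mathbf E\max_{k\le n}\Big\|\sum_{i\le k}\psi(Y_{i,j})\Big\|\le4(j+1)\,\mathbf E\Big\|\sum_{i\le n}Y^{(i)}\Big\|. \tag{10}$$

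**Lemma 4.5.** *Let $(\varepsilon_n)$ be a white noise such that $L_j\varepsilon_0\in\mathrm{CLT}(\mathbf B)$ for all $j\ge0$ and $\sum_j(j+1)\,c(L_j\varepsilon_0)<\infty$. Then (2) converges absolutely in $L^1$ and satisfies the functional CLT.*

*Proof.* Convergence follows from $\mathbf E\|Y\|\le c(Y)$. Given $\delta>0$, use (F1) to choose finitely valued maps $\psi_j$, equal to zero for $j>J$, such that each $\psi_j(Y_{0,j})$ is centered and
$$\sum_j(j+1)\,c\big(Y_{0,j}-\psi_j(Y_{0,j})\big)\le\delta.$$
The sequence $X_i^\delta=\sum_j\psi_j(Y_{i,j})$ is stationary, centered, bounded, finite-dimensional and $J$-dependent. Its normalized partial sum process therefore converges to a Brownian motion. By (10),
$$\mathbf E\max_{k\le n}\|S_k-S_k^\delta\|\le4\delta\sqrt n.$$
So the laws of the normalized partial sum processes of $X$ are Cauchy in the Prokhorov metric. Their limit is a weak limit of Brownian motions, hence a Brownian motion.

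It remains to identify the covariance. For $f\in\mathbf B^*$ and $Y\in\mathrm{CLT}(\mathbf B)$, the real CLT gives $\|f(Y)\|_2\le\sqrt{\pi/2}\,\|f\|\,c(Y)$. Splitting into residue classes again, we get $\|f(S_n-S_n^\delta)\|_2\le2\delta\|f\|\sqrt n$. The variables $f(Y_{i,j})$ and $f(Y_{i',j'})$ are uncorrelated unless $i-j=i'-j'$. Hence $n^{-1}\mathbf Ef(S_n)^2\to\mathbf Ef(R)^2$, and letting $\delta\to0$ finishes the proof. ∎

**Proof of Theorem 3.5.** By Theorem 3.4, each of (a), (b), (c) implies (M$_p$), so we assume it.

We first decompose the norm into martingale differences. This device is due to Yurinskii [23], and [9] applies it to contracting Markov chains. Let $F$ be either $\|S_n\|$ or $\max_{k\le n}\|S_k\|$, and let $\mathfrak B_i=\sigma((\rho_k,\varepsilon_k),k\le i)$.

By the Markov property, $\mathbf E(F\mid\mathfrak B_i)$ is a function of $(X_0,\dots,X_i)$ for $0\le i\le n$. Changing $X_i$ by $y$ changes $X_{i+j}$ by $A_{i+j,j}y$. So this function is Lipschitz in its last variable, with constant $C_0=\sum_j\Lambda_j(1)<\infty$. It follows that
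$$F-\mathbf EF=\sum_{i=0}^nd_i,\qquad|d_i|\le D_i:=C_0\big(\|X_i\|+\mathbf E(\|X_i\|\mid\mathfrak B_{i-1})+\mathbf E\|X_0\|\big). \tag{11}$$
Here $d_0=\mathbf E(F\mid\mathfrak B_0)-\mathbf EF$, the $d_i$ are real martingale differences, and the $D_i$ are identically distributed and belong to $L^p$.

(a)⇒(c). Let $p=2$. In a space of type $2$, every centered $Y\in L^2$ belongs to $\mathrm{CLT}(\mathbf B)$ and $c(Y)\le C\|Y\|_2$ [18, Theorem 10.5]. So Lemma 4.5 applies.

Let $p<2$. For centered $Y\in L^p$, type $p$ gives $\mathbf E\|\sum_{i\le n}Y^{(i)}\|\le Cn^{1/p}\|Y\|_p$. Approximating $Y$ by finitely valued variables shows that the left side is $o(n^{1/p})$. By (10) and dominated convergence in $j$, the variable $F=\max_{k\le n}\|S_k\|$ has $\mathbf EF=o(n^{1/p})$.

In (11), split each $d_i$ according to whether $D_i\le u$, and recenter both parts conditionally. The inequalities of Chebyshev and Markov give
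$$\mathbf P(|F-\mathbf EF|>2u)\le(n+1)\Big(\frac{\mathbf ED_0^2\mathbf 1\{D_0\le u\}}{u^2}+\frac{2\,\mathbf ED_0\mathbf 1\{D_0>u\}}u\Big).$$
Take $u=tn^\alpha/4$, multiply by $n^{\alpha p-2}$ and sum over $n$. Since $1<p<2$, Fubini's theorem bounds the sum by a multiple of $1+\mathbf ED_0^p$. As $\mathbf EF\le tn^\alpha/2$ for large $n$, this proves (4).

(c)⇒(b). This is clear for $p=2$. For $p<2$, (4) with $\alpha=1/p$ gives $n^{-1/p}S_n\to0$ a.s., by the Borel–Cantelli lemma along powers of $2$.

(b)⇒(a). By (11) and Burkholder's inequality, $\|S_n\|-\mathbf E\|S_n\|$ is $O(n^{1/p})$ in $L^p$. So (b) implies $\mathbf E\|S_n\|=O(n^{1/p})$.

Put $\bar\rho x=\mathbf E\rho_0x$, and let $\bar X_i$ and $\bar S_n$ be the conditional expectations of $X_i$ and $S_n$ given the whole noise. Then $\bar X_i=\bar\rho\bar X_{i-1}+\varepsilon_i$, so
$$\sum_{i=1}^n\varepsilon_i=(I-\bar\rho)\bar S_n+\bar\rho(\bar X_n-\bar X_0).$$
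Thus $\mathbf E\|\sum_{i\le n}\varepsilon_i\|=O(n^{1/p})$ for every centered white noise in $L^p$. The uniform boundedness principle turns this into a bound $Cn^{1/p}\|\varepsilon_0\|_p$.

Take $\varepsilon_0=rx_J$ with $J$ uniform on $\{1,\dots,n\}$. Keep only the indices drawn exactly once in $n$ draws, and apply Jensen's inequality. This yields $e^{-1}\mathbf E\|\sum r_kx_k\|\le C(\sum\|x_k\|^p)^{1/p}$, so $\mathbf B$ has type $p$. ∎

**Proof of Theorem 3.7.** Necessity in (i) is Lemma 4.4.

Assume (P) and $\kappa<1$. The argument used for (9) shows $\kappa_1<\infty$, and (P) makes $(\kappa_n)$ submultiplicative. So $\kappa_n$ decays geometrically. Let $\varepsilon_0\in\mathrm{CLT}(\mathbf B)$. By (F1), $L_j\varepsilon_0\in\mathrm{CLT}(\mathbf B)$ and $c(L_j\varepsilon_0)\le4\kappa_jc(\varepsilon_0)$. Hence (2) converges absolutely in $\mathrm{CLT}(\mathbf B)$, and Lemma 4.5 applies. Taking $Y=rx$ shows $\Lambda_n(1)\le\kappa_n$, so Theorem 3.4 gives uniqueness. This proves (i) and (ii).

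For (iii), realize the noises as in Lemma 4.4. By (M$_1$), each map $f\mapsto S_n/\sqrt n$ is continuous into $L^0$. By the Banach–Steinhaus theorem there is $K$ such that
$$\mathbf P\big(\|S_n\|>K\sqrt n\,c(\varepsilon_0)\big)\le1/96 \tag{12}$$
for all $n$ and all symmetric white noises with $\varepsilon_0\in\mathrm{CLT}(\mathbf B)$.

Fix such a noise with $c(\varepsilon_0)\le1$, and an integer $m\geq1$. Apply (12) to the noise $b_i\varepsilon_i$, where the $b_i$ are independent Bernoulli variables with mean $m/n$. We claim that, as $n\to\infty$, its sum $S_n$ converges in law to $\sum_{i\le\Pi}R^{(i)}$. Here $R$ is given by (3) for the original noise, and $\Pi$ is an independent Poisson variable with mean $m$.

Indeed, dropping the terms $j>J$ of (2) changes $S_n$ by at most $m\sum_{j>J}\Lambda_j(1)$ in $L^1$. With probability tending to one, the times $i\in[1-J,n]$ with $b_i=1$ lie in $[1,n-J]$ and are more than $J$ apart. They then contribute independent copies of $\sum_{j\le J}L_j\varepsilon_0$. Letting $J\to\infty$ proves the claim.

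By (8), (12), the bound $\mathbf P(\Pi\ge m)\ge\frac12$ and Lévy's inequality,
$$\mathbf P\Big(\Big\|\sum_{i\le m}R^{(i)}\Big\|>K\sqrt m\Big)\le\frac1{24},\qquad m\ge1.$$
Lévy's inequality for the largest summand gives $m\,\mathbf P(\|R\|>K\sqrt m)\le1$ for all $m$. Hence $\mathbf E\max_{i\le m}\|R^{(i)}\|\le3K\sqrt m$, and (F2) yields $c(R)\le24K$.

Since $\|\bar\rho^j\|\le\Lambda_j(1)$, the series $Q=\sum_j\bar\rho^j=(I-\bar\rho)^{-1}$ converges absolutely. We have
$$\mathbf E(R\mid\varepsilon_0,\rho_1,\dots,\rho_j)=\sum_{i<j}L_i\varepsilon_0+QL_j\varepsilon_0.$$
The increments of this martingale are $\Delta_j=Q(L_j\varepsilon_0-\bar\rho L_{j-1}\varepsilon_0)$, and $c(\Delta_j)\le2c(R)\le48K$. Finally,
$$L_n\varepsilon_0=\bar\rho^n\varepsilon_0+\sum_{j=1}^n\bar\rho^{\,n-j}(I-\bar\rho)\Delta_j.$$
So $c(L_n\varepsilon_0)$ is bounded uniformly in $n$ and in the noise. ∎

**Proof of Theorem 3.9.** (i) Write $\rho_0Y=\sum_iT_i(b_iY)$, where $b_i$ is the indicator of regime $i$. Each term belongs to $\mathrm{CLT}(\mathbf B)$, and (8) gives $\kappa_1\le\sum\sqrt{p_i}\,a_i$.

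(ii) We use the mechanism behind the criterion $\sum\sqrt{p_k}<\infty$ for discrete empirical measures [8, 10]. Put
$$\varphi_i(t)=\frac{2i-2+t}{2m-1},\qquad T_ix=a_i\,x\circ\varphi_i,\qquad J=\Big(\frac1{2m-1},\frac2{2m-1}\Big).$$
Then $\|T_i\|=a_i$, and (M$_1$) holds because $\sum p_ia_i<1$.

For a word $w=(w_1,\dots,w_k)$ of length $|w|=k\ge0$, let $a_w=\prod a_{w_l}$, $p_w=\prod p_{w_l}$ and $\varphi_w=\varphi_{w_k}\circ\dots\circ\varphi_{w_1}$. Then $T_{w_1}\cdots T_{w_k}x=a_w\,x\circ\varphi_w$. The ranges of the $\varphi_i$ are disjoint from one another and from $J$, so the intervals $\varphi_w(J)$ are pairwise disjoint.

Choose continuous functions $h_w$, vanishing outside $J$, with $\|\sum\alpha_wh_w\|=\sum|\alpha_w|$ for all summable families $(\alpha_w)$. For this, take the $\pm1$-valued coordinate functions of a Cantor set in $J$ and extend them with norm one. Define
$$x=\frac{h_w\circ\varphi_w^{-1}}{1+|w|}\quad\text{on }\varphi_w(J),\qquad x=0\quad\text{elsewhere}.$$
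This function is continuous, being a uniform limit of finite sums of disjointly supported continuous functions. For the noise $g_nx$, the restriction of $S_n$ to $J$ equals
$$\sum_w\frac{a_w}{1+|w|}\,G_{n,w}\,h_w.$$
Here $G_{n,w}$ is the sum of $g_{i-|w|}$ over those $1\le i\le n$ for which the regimes at times $i,i-1,\dots,i-|w|+1$ spell $w$.

Given $(\rho_n)$, the variable $G_{n,w}$ is centered normal. Its variance divided by $n$ tends to $p_w$ a.s., by the ergodic theorem. Fatou's lemma gives, a.s.,
$$\liminf_{n\to\infty}\frac{\mathbf E(\|S_n\|\mid(\rho_k))}{\sqrt n}\ge\sqrt{\frac2\pi}\sum_{k\ge0}\frac{\big(\sum_i\sqrt{p_i}\,a_i\big)^k}{1+k}=\infty.$$
Conditionally on $(\rho_n)$, the vector $S_n$ is centered Gaussian. By the equivalence of Gaussian moments and the Paley–Zygmund inequality, the norm of such a vector is at least half its mean with probability bounded below by an absolute constant. So $\|S_n\|/\sqrt n$ is not bounded in probability. ∎

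We finish with a two-regime model in which the two Lyapunov exponents have opposite signs.

**Example 4.6.** Let $\mathbf B=L^2[0,1]$ and $a>0$, and let $(\xi_n)$ be i.i.d. and uniform on $\{0,1\}$. Consider
$$X_n(t)=a\,X_{n-1}\Big(\frac{t+\xi_n}2\Big)+\varepsilon_n(t).$$
Then $\|L_nx\|^2=a^{2n}2^n\int_{I}x^2$, where $I$ is a uniformly chosen dyadic interval of length $2^{-n}$. Therefore
$$\|L_n\|=(a\sqrt2)^n,\qquad\mathbf E\|L_nx\|^2=a^{2n}\|x\|^2,\qquad\|L_n\mathbf 1\|=a^n.$$
The second identity and Jensen's inequality give $\gamma\le\log a$, and the third gives $\gamma\ge\log a$. Thus
$$\gamma=\log a,\qquad\lambda=\log a+\tfrac12\log2.$$
For $2^{-1/2}<a<1$, the norm of the product grows exponentially along every sequence of regimes. No equivalent norm can then satisfy $\mathbf E\log\|\rho_0\|<0$. Nevertheless, by Theorems 3.1 and 3.5, every centered square integrable white noise yields a unique causal stationary solution, and this solution satisfies the functional CLT.
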